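# Optimal Lipschitz Projections onto Bounded-Degree Graphs and the Cost of Ignoring Node Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Node differentially private algorithms often extend a statistic from graphs of maximum degree $D$ to all graphs while controlling its Lipschitz constant. The extension of the degree list by Raskhodnikova and Smith ignores node labels, but returns fractional degrees. Greedy constructions return actual graphs, but depend on the labels. We ask whether this dependence is necessary when the output cannot be fractional, and what stretch is possible with and without it.

With labels, we show that every Lipschitz function on $D$-bounded graphs, with values in any metric space, extends with stretch $D+1$ in node distance. The extension uses a deterministic, near-linear-time projection. Its stretch is exactly optimal for odd $D$, and within 1 of optimal for even $D$. For edge distance, we show that the known stretch 3 is optimal for all $D\geq 3$.

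Without labels, no stretch suffices in node distance. There is an isomorphism-invariant Lipschitz function on graphs of maximum degree 3 that has no isomorphism-invariant Lipschitz extension. On inputs of maximum degree $\Delta$, the best stretch is $\Theta(\Delta)$, which is attained by simply deleting all high-degree nodes.

## 1 Introduction

A node differentially private algorithm must behave similarly on two graphs that differ in one node and its edges. This is hard to achieve in general, because one node can be adjacent to all others. It is much easier on the set $\mathcal G^D$ of *$D$-bounded* graphs, those of maximum degree at most $D$. A standard approach [4, 7, 13] is therefore to extend a statistic from $\mathcal G^D$ to the set $\mathcal G$ of all finite labeled graphs, and to add noise to the extension.

Raskhodnikova and Smith [18] initiated the study of efficient extensions of high-dimensional graph statistics. Their extension of the sorted degree list is *symmetric*: it takes the same value on isomorphic graphs. Its values, however, are the degrees of a fractional graph. The greedy construction of Day, Li and Lyu [9] produces an actual graph, but scans the edges in an order determined by the labels. In this paper, we ask whether symmetric statistics always have symmetric extensions, and what can be gained by using labels.

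**Extensions and projections.** The *node distance* $d_{\rm node}$ between two graphs is the least number of node insertions and deletions that turns one into the other. The *edge distance* $d_{\rm edge}$ counts edge insertions and deletions. We use node distance unless we say otherwise.

**Definition 1.1 (Extension).** Let $Y$ be a metric space and let $f:\mathcal G^D\to Y$ be $c$-Lipschitz. An *extension of $f$ with stretch $s$* is an $sc$-Lipschitz map $\mathcal G\to Y$ that agrees with $f$ on $\mathcal G^D$.

**Definition 1.2 (Projection).** A *projection* is a map $R:\mathcal G\to\mathcal G^D$ that fixes every graph in $\mathcal G^D$.

An $s$-Lipschitz projection gives every $f$ the extension $f\circ R$, with stretch $s$. Conversely, an extension of the identity on $\mathcal G^D$ is a projection. So the best stretch that works for all targets is the least Lipschitz constant of a projection. We denote it by $s_{\rm node}(D)$, or by $s_{\rm edge}(D)$ for edge distance.

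**Known bounds on stretch.** Blocki et al. [4] proved that $s_{\rm edge}(D)\le3$. Raskhodnikova and Smith [18] noted that this construction does not carry over to node distance, where general extension theorems give stretch polynomial in the number of nodes or in the output dimension. Their lower bound for both metrics is an absolute constant greater than 1.

Later deterministic projections are stable only near $\mathcal G^D$. Those of Jain, Smith and Wagaman [12] map neighbors to distance at most $2\ell+1$ when at most $\ell$ nodes have degree above $D$. Aden-Ali et al. [1] identify cascading edge replacements as the obstacle for deterministic projections with a hard degree bound. They avoid it by using randomness and allowing output degrees above $D$.

### 1.1 Our Contributions

**An Optimal Projection for Labeled Graphs (Section 3).** We give a deterministic projection whose Lipschitz constant does not depend on the size of the graph, and we show that the constant is essentially the best possible.

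**Theorem 1.3.** *For every $D\ge1$,*
$$2\lceil D/2\rceil\le s_{\rm node}(D)\le D+1 .$$
*The upper bound is attained by a projection that sorts the edges and scans them. For every $D\geq3$, we have $s_{\rm edge}(D)=3$.*

By group privacy, the projection turns any algorithm that is $\epsilon$-node-private on $\mathcal G^D$ into one that is $(D+1)\epsilon$-node-private everywhere. Smaller privacy losses are known if one gives up efficiency [6], or allows approximate privacy and a larger degree bound [1].

**Projections That Commute with Relabeling (Section 4).** The obvious way to avoid labels is *truncation*, which deletes every node of degree above $D$ [13]. It is exactly optimal, even if the output may have larger degrees.

**Theorem 1.4.** *Let $1\le D\le D'<\Delta$. Consider maps $R:\mathcal G^\Delta\to\mathcal G^{D'}$ that fix every graph in $\mathcal G^D$ and satisfy $R(\pi G)=\pi R(G)$ for every permutation $\pi$ of the labels. The least Lipschitz constant of such a map is $\Delta$.*

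**Symmetric Functions Without Symmetric Extensions (Section 5).** Theorem 1.4 does not settle the question for symmetric statistics. A projection could break ties by labels and still return a graph whose isomorphism class does not depend on them. Let $[G]$ be the isomorphism class of $G$, and let $\mathcal U^D$ be the space of classes of $D$-bounded graphs, with the quotient metric. Every symmetric Lipschitz function on $\mathcal G^D$ factors through $G\mapsto[G]$, so this is the function we need to extend.

The extra freedom can help. For $D=1$, map $G$ to the class of 1-bounded graphs with the same number of nodes and the same matching number as $G$. This is a symmetric extension with stretch 1. Our main result is that the situation is entirely different for $D\geq 3$.

**Theorem 1.5.** *There is an absolute constant $c>0$ such that the following holds for all $D'\ge3$ and $\Delta\geq4$. If $R:\mathcal G^\Delta\to\mathcal U^{D'}$ is symmetric and $R(G)=[G]$ for all $G\in\mathcal G^3$, then the Lipschitz constant of $R$ is at least $c\Delta/D'$.*

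*In particular, for $D\ge3$, the symmetric 1-Lipschitz function $G\mapsto[G]$ from $\mathcal G^D$ to $\mathcal U^D$ has no symmetric extension to $\mathcal G$ with finite stretch.*

For fixed $D'$, truncation matches this bound up to a constant factor.

The theorem also shows what fractional outputs buy. If a symmetric $f$ takes values in a normed space, we can average $f\circ R$ over all orderings of the nodes, where $R$ is the projection of Theorem 1.3. Since a uniform ordering stays uniform when a node is removed, this gives a symmetric extension with stretch $D+1$. Thus a general method of extension can have any two of symmetry, finite stretch and outputs that are actual graphs, but not all three.

We leave open the gap of 1 in Theorem 1.3 for even $D$, and the existence of symmetric extensions for $D=2$. Our lower bounds use very large graphs and do not address normed targets.

## 2 Definitions

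**Notation.** Node labels come from a countably infinite ordered set, and the graph with no nodes is allowed. We write $[n]=\{1,\dots,n\}$, and $G[S]$ for the subgraph induced by $S$.

### 2.1 Graph Metrics

In a sequence of node insertions and deletions, the untouched nodes induce the same subgraph throughout. Hence
$$d_{\rm node}(G,H)=\min\big\{|V(G)\setminus S|+|V(H)\setminus S| \;:\; S\subseteq V(G)\cap V(H),\ G[S]=H[S]\big\}.\tag{1}$$
A shortest sequence can do all its deletions first. So Lipschitz constants on $\mathcal G^D$ need only be checked on neighbors. The distance between two isomorphism classes is the least distance between representatives.

Edge distance is finite only between graphs with the same node set. A projection that is Lipschitz in edge distance preserves the node set, because it fixes edgeless graphs.

### 2.2 Basic Tools

**Random lifts.** An *$m$-lift* of a graph $C$ replaces each node $u$ by a *fiber* $\{u\}\times[m]$, and each edge by a perfect matching between the two fibers. In a *random lift* [2], these matchings are uniform and independent.

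A *fiber permutation* is a permutation of $V(C)\times[m]$ that preserves every fiber. A *switch* takes edges $ab$ and $a'b'$ above the same edge of $C$, with $a,a'$ in one fiber, and replaces them by $ab'$ and $a'b$. It does nothing if the two edges coincide.

In statements about lifts, $C$ is fixed and $m\to\infty$. We write w.h.p. for "with probability tending to 1". A random variable is *$o(m)$ w.h.p.* if its ratio to $m$ tends to 0 in probability.

Any $a$ prescribed pairs are all edges of a random lift with probability at most $(e/m)^a$, since $m!/(m-a)!\geq(m/e)^a$. In particular, the expected number of cycles of any fixed length is $O(1)$. We use three further facts.

**Theorem 2.1 (Bordenave [5]).** *Let $C$ be a connected $k$-regular graph, $k\geq 3$. W.h.p., every adjacency eigenvalue of a random lift that is not inherited from $C$ is at most $2\sqrt{k-1}+o(1)$.*

**Lemma 2.2 (Martingale concentration; see [15]).** *If a real function of a random lift changes by $O(1)$ under every switch, then its deviation from its mean is $o(m)$ w.h.p.*

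**Lemma 2.3 (Enflo [10]).** *Let $z$ be uniform in $\{0,1\}^J$, let $\bar z$ be its complement, and let $z^j$ be $z$ with bit $j$ flipped. Every real function $\phi$ satisfies*
$$\mathbb E(\phi(z)-\phi(\bar z))^2\le\sum_j\mathbb E(\phi(z)-\phi(z^j))^2.$$

## 3 Lipschitz Projections of Labeled Graphs

### 3.1 The Projection

A first attempt is to scan the edges and keep each one that fits under the degree bound. This is unstable: for $D=1$, extending a path by one node can change every kept edge. However, Day, Li and Lyu [9] observed that the *degrees* of the greedy subgraph are stable. We therefore run the greedy procedure with a bound that is too large by one, and use only its degrees.

**Definition 3.1 (Saturation projection).** Give each node of $G$ a counter, initially 0, and scan the edges in lexicographic order. *Accept* an edge if both of its counters are below $D+1$, and then increment both. A node is *saturated* if its final counter is $D+1$. Let $R(G)$ be the subgraph of $G$ induced by the unsaturated nodes.

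*Proof of Theorem 1.3 (upper bound).* If $G\in\mathcal G^D$, no node is saturated, so $R(G)=G$. In general, every edge between unsaturated nodes is accepted, so $R(G)\in\mathcal G^D$.

Let $G'$ be obtained from $G$ by inserting a node $v$. Run the two scans in parallel, and let $x,x'$ be their counter vectors restricted to $V(G)$. Accepting an edge at $v$ increases $\|x-x'\|_1$ by at most 1.

Now suppose that an edge of $G$ is accepted in exactly one run. One of its endpoints has counter $D+1$ in the rejecting run and a smaller counter in the accepting run. The discrepancy there drops by 1, while at the other endpoint it grows by at most 1. So edges of $G$ never increase $\|x-x'\|_1$.

Let $j\le D+1$ be the final counter of $v$. Then at most $j$ nodes of $G$ are saturated in exactly one run. The node $v$ itself belongs to $R(G')$ only if $j\le D$. Thus $R(G)$ and $R(G')$ are induced subgraphs of $G'$ whose node sets differ in at most $D+1$ nodes. ∎

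### 3.2 Lower Bounds

We use Ramsey's theorem to find labels of which the projection sees only the order. This method comes from distributed computing [16, 8, 11], where it gives analogous bounds for dominating sets. Yoshida and Zhou [19] applied it to the sensitivity of matching algorithms.

Fix $r,b\geq1$ with $2r+b-1=D+1$. Let $T_n$ be the following graph on $[n]\times[b]$. Its *spine* nodes $(i,1)$ and $(j,1)$ are adjacent when $0<|i-j|\le r$. Each other node $(i,a)$ is a leaf attached to $(i,1)$. Spine nodes away from the two ends have degree $D+1$.

The shift $i\mapsto i+1$ divides the nodes and edges of $T_n$ into *translation classes*. In this subsection, $O(1)$ hides dependence on $D$ and $s$, but not on $n$.

**Lemma 3.2.** *Let $R$ be a projection that is $s$-Lipschitz in node or edge distance. For every $n$, there are a labeled copy $G$ of $T_n$ and a partition of $[n]$ into $O(1)$ intervals such that, within each interval, each translation class is entirely present in $R(G)$ or entirely absent from it. For edge distance, $G$ may have additional isolated nodes.*

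*Proof.* Let $M$ be large. For $z=\{z_1<\dots<z_n\}\subseteq[M]$, let $G_z$ be the copy of $T_n$ in which $(i,a)$ has label $(z_i,a)$. For edge distance, include the rest of $[M]\times[b]$ as isolated nodes.

Color $z$ by the set of nodes and edges of $T_n$ whose labeled versions appear in $R(G_z)$. By Ramsey's theorem, there are $z_1<\dots<z_{n+1}$ all of whose $n$-subsets have the same color $P$.

Let $z$ omit the last of these numbers, and let $z'$ omit the first. The graphs $G_z$ and $G_{z'}$ are at distance $O(1)$. Their projections are $D$-bounded and at distance $O(1)$, so they differ in $O(1)$ nodes and edges.

A node or edge of $T_n$ has the same labels under $z'$ as its shift has under $z$. Hence, with $O(1)$ exceptions, it lies in $P$ if and only if its shift does. Cut $[n]$ at the exceptions, and take $G=G_z$. ∎

*Proof of Theorem 1.3 (lower bounds).* Take $G$ from the lemma, and ignore intervals of length at most $2r$. In every other interval $I$, some class is absent, since otherwise $R(G)$ would have a node of degree at least $D+1$.

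*Node distance.* Set $r=\lceil D/2\rceil$, and let $S$ attain the minimum in (1) for $G$ and $R(G)$. If a node class is absent in $I$, then $I$ contributes at least $|I|$ to (1).

Otherwise, all nodes over $I$ are present and an edge class is absent. That class has at least $|I|-r$ edges, at most two at any node, and each has an endpoint outside $S$. So at least $(|I|-r)/2$ nodes over $I$ lie outside $S$, and each contributes 2. Summing over the intervals,
$$d_{\rm node}(G,R(G))\ge n-O(1).$$

Deleting a dominating set of the spine gives a graph $G_0\in\mathcal G^D$ with $d_{\rm node}(G,G_0)\le\lceil n/(2r+1)\rceil$. Since $R(G_0)=G_0$, the triangle inequality yields
$$n-O(1)\le(s+1)\lceil n/(2r+1)\rceil .$$
Letting $n\to\infty$, we get $s\geq2r$.

*Edge distance.* Set $r=2$, which is possible when $D\ge3$. In each interval $I$, choose an absent edge class $E_I$ and a different class $E'_I$ of spine edges. The class $E'_I$ consists of one or two paths covering the spine over $I$. Delete every second edge of these paths. After $O(1)$ further deletions, we have a graph $G_0\in\mathcal G^D$ with $d_{\rm edge}(G,G_0)=n/2+O(1)$.

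Up to $O(1)$ edges, $R(G)$ differs from $G_0$ on all of $E_I$. It also differs on half of $E'_I$, whether that class is present or absent. Therefore
$$3n/2-O(1)\le s\,(n/2+O(1)),$$
and $s\ge3$. The matching upper bound is from [4]. ∎

## 4 Projections That Commute with Relabeling

We build a graph that can be reached from many different low-degree subgraphs by small, symmetric steps. No single step is large enough to let a projection discard the initial subgraph.

**Lemma 4.1 (Host graph).** *For all $k\ge1$ and $p\ge2$, there is a finite graph $C$ whose nodes have types $0,\dots,k$, and a family $\mathcal Q$ of cliques with one node of each type, such that:*

1. *Every edge lies in exactly one clique of $\mathcal Q$, and every node lies in exactly $p$.*
2. *$\mathcal Q$ is partitioned into classes $\mathcal Q_\omega$ of a common size $\nu$. For each $\omega$, there is a chain of induced subgraphs $C_0\subset\dots\subset C_J=C$ in which $C_0$ is the disjoint union of the cliques in $\mathcal Q_\omega$ and each step adds $\nu/p$ nodes.*
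3. *For each $\omega$, some group of type-preserving automorphisms of $C$ preserves every $C_j$ and acts transitively on $\mathcal Q_\omega$.*

*Proof.* Let $S_0,\dots,S_k$ be sets of size $p$ that share one point $o$ and are otherwise disjoint. Let $\Omega$ be their union and $\Gamma$ the symmetric group on $\Omega$. Let $K_i\le\Gamma$ be generated by a $p$-cycle on $S_i$.

The nodes of type $i$ are the cosets $gK_i$. For each $g\in\Gamma$, place a clique $Q_g$ on $\{gK_0,\dots,gK_k\}$. Item 1 holds because $|K_i|=p$ and $K_i\cap K_j$ is trivial for $i\ne j$.

For $\omega\in\Omega$, let $\mathcal Q_\omega=\{Q_g:g(o)=\omega\}$, so that $\nu=(|\Omega|-1)!$. A node $gK_i$ lies in exactly one of these cliques if $\omega\in g(S_i)$, and in none otherwise. Let $C_0$ be induced by the nodes of the first kind. If two of them lie in $Q_h$, then $\omega\in h(S_i)\cap h(S_j)=\{h(o)\}$, so $Q_h\in\mathcal Q_\omega$. Thus $C_0$ is as claimed.

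The remaining nodes are partitioned into the sets $\{gK_i:g(z)=\omega\}$, indexed by $i$ and $z\notin S_i$. Each has size $\nu/p$. Add them one set at a time. The stabilizer of $\omega$, acting by left multiplication, satisfies item 3. ∎

*Proof of Theorem 1.4.* Inserting a node of degree $j\le\Delta$ causes truncation to delete at most $j$ additional old nodes. The new node survives only if $j\le D<\Delta$. So truncation is $\Delta$-Lipschitz on $\mathcal G^\Delta$.

Suppose that $R$ has Lipschitz constant $s<\Delta$. Apply Lemma 4.1 with $k=1$ and $p=\Delta$. Then $C$ is $\Delta$-regular, and each $\mathcal Q_\omega$ is a matching with $\nu$ edges. We claim that every $R(C_j)$ contains $\mathcal Q_\omega$.

This holds for $j=0$, since $R(C_0)=C_0$. By item 3, $R(C_{j+1})$ contains all the edges of $\mathcal Q_\omega$ or none. Removing all of them takes at least $\nu$ node operations, whereas $d_{\rm node}(R(C_j),R(C_{j+1}))\le s\nu/p<\nu$. The claim follows by induction.

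Applying the claim to every $\omega$, we find that $R(C)$ contains every edge of $C$. This contradicts $D'<\Delta$. ∎

## 5 Symmetric Functions Without Symmetric Extensions

The all-or-none step above fails for unlabeled outputs, since one can discard isomorphic components a few at a time. To restore it, we replace the host graph by a random lift. The lifted cliques can then be recognized in the output without labels. We show that a symmetric Lipschitz map cannot damage a small constant fraction of one of them. If it did, a slight perturbation of the input would move the damage elsewhere, and the two damaged copies would repair each other.

Throughout this section, $k=10^5$ and $C$ is the graph of Lemma 4.1 for a fixed $p$. We write $L$ for a random $m$-lift of $C$. The lift of a clique in $\mathcal Q$ is called a *piece*. Each piece is $k$-regular and has $N=(k+1)m$ nodes. Two distinct pieces share at most $m$ nodes.

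### 5.1 Sets Chosen Without Labels Are Sensitive to Noise

A *random switch* picks a uniform edge of $C$ and switches two independent uniform edges above it. Fix $\epsilon>0$. Let $L'$ be obtained from $L$ by $t=\lfloor\epsilon m\rfloor$ steps, each of which performs a random switch with probability $1/2$. The lift $L'$ is again uniformly distributed.

A *selection rule* assigns to each lift $L$ a random set of nodes $X(L)$, in such a way that $X(\pi L)$ has the law of $\pi X(L)$ for every fiber permutation $\pi$. Every such rule is noise sensitive, in the spirit of [3].

**Lemma 5.1.** *Let $X$ and $X'$ be obtained by applying two selection rules to $L$ and $L'$, respectively, with independent randomness. W.h.p.,*
$$|X\cap X'|\le |X||X'|/m+o(m).$$

*Proof.* Fix a fiber. Let $\xi$ and $\xi'$ be the indicators of $X$ and $X'$ on it, each minus its average over the fiber. It suffices to prove that $\frac1m\sum_v\xi(v)\xi'(v)\to0$ in probability, and then to sum over the fibers.

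Let $v,v',w$ be independent uniform nodes of the fiber, and define
$$\psi(L;v,w)=\mathbb E[\xi'(v)\xi'(w)\mid L,v,w].$$
Given $L$, the two sets are independent. Therefore
$$\mathbb E\Big(\frac1m\sum_u\xi(u)\xi'(u)\Big)^2=\mathbb E[\xi(v)\xi(w)\psi(L;v,w)]\le(\mathbb E\psi^2)^{1/2}.$$
So it remains to show that $\mathbb E\psi^2\to0$.

We have $|\psi|\le1$ and $\psi(\pi L;\pi v,\pi w)=\psi(L;v,w)$ for every fiber permutation $\pi$. Since $\psi$ sums to zero over $v$,
$$2\,\mathbb E\psi^2=\mathbb E\big(\psi(L;v,w)-\psi(L;v',w)\big)^2.\tag{2}$$

The transition operator $P$ of one step is self-adjoint, with spectrum in $[0,1]$. The function $\psi$ is $P^t$ applied to a function bounded by 1. Hence, for a random switch $\tau$,
$$\mathbb E\big(\psi(L;v,w)-\psi(\tau L;v,w)\big)^2=4\langle\psi,(I-P)\psi\rangle\le4\max_{0\le\lambda\le1}\lambda^{2t}(1-\lambda)\le\frac2t.\tag{3}$$

Let $B_r$ be the event that the non-backtracking walks of length at most $r$ from $v$ and from $v'$ all have different endpoints, none equal to $w$. For fixed $r$, this holds w.h.p.

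On $B_r$, take a non-backtracking walk $\gamma$ of length $r$ in $C$ that starts below $v$. Let $\tau_\gamma$ switch the last edges of its lifts from $v$ and from $v'$. For fixed $v,v',w$, the maps $\tau_\gamma$ are commuting involutions that preserve $B_r$.

Performing all of these switches has the same effect as the fiber permutation that exchanges the balls of radius $r-1$ around $v$ and $v'$. That permutation fixes $w$. Applying Lemma 2.3 to each orbit of the involutions gives
$$\mathbb E\Big[\mathbf 1_{B_r}\big(\psi(L;v,w)-\psi(L;v',w)\big)^2\Big]\le\sum_{|\gamma|=r}\mathbb E\Big[\mathbf 1_{B_r}\big(\psi(L;v,w)-\psi(\tau_\gamma L;v,w)\big)^2\Big].\tag{4}$$

Sum (4) over $r=1,\dots,\rho$. On $B_r$, the lift of $\gamma$ from $v$ is the unique shortest path to its endpoint. So, given $L$ and $v$, each edge of $L$ is the last edge for at most one contributing walk $\gamma$. As $v'$ varies, the edge switched with it ranges uniformly over the $m$ edges above the same edge of $C$.

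By (3), the right-hand sides of (4) therefore add up to at most $2m|E(C)|/t$. Since $B_\rho\subseteq B_r$, equation (2) yields
$$2\,\mathbb E\psi^2\le4\Pr[\neg B_\rho]+\frac{2m|E(C)|}{\rho t}.$$
Let $m\to\infty$ and then $\rho\to\infty$. ∎

### 5.2 Recognizing and Repairing Pieces

We need two properties of $L$. The second is a form of the robust asymmetry of random graphs [14, 17].

**Lemma 5.2.** *There is $\zeta=\zeta(m)\to0$ such that the following hold w.h.p.*

1. *For every piece $A$ and nonempty $S\subseteq V(A)$, the average degree of $A[S]$ is at most $k(|S|/N+0.01)$.*
2. *If a subgraph $F\subseteq L$ has minimum degree at least $0.8k$, then every injective homomorphism $\beta:F\to L$ moves at most $\zeta m$ nodes.*

*Proof.* A piece is a random lift of the complete graph $K_{k+1}$, whose nontrivial eigenvalues are $-1$. By Theorem 2.1, its second eigenvalue is w.h.p. at most $0.01k$. Evaluating the adjacency quadratic form on the indicator of $S$ gives item 1.

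For item 2, it suffices to treat each fixed $\zeta>0$. Let $n=|V(L)|$, and suppose that the set $M$ of moved nodes has size $j\ge\zeta m$. At least $0.4kj$ edges of $F$ meet $M$, and at most $j/2$ of them are mapped to themselves.

Since $\beta$ is injective on edges, we can choose a third of the others so that no chosen edge is the image of a chosen edge. In particular, there are $2j$ edges which, together with their images, form $4j$ distinct edges of $L$. The images are determined by $M$ and $\beta|_M$. By a union bound, the probability of this is at most
$$2^n n^j\binom{n^2}{2j}\Big(\frac em\Big)^{4j}\le e^{O(m)}m^{-j}.$$
The sum over $\zeta m\le j\le n$ tends to 0. ∎

Call $L$ *typical* if both items hold. A set of nodes of a piece $A$ is *closed* if every other node of $A$ has at most $k/20$ neighbors in it. The *closure* $\overline Y$ of $Y$ is obtained by repeatedly adding nodes that violate this condition. In a typical lift,
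$$|\overline Y|\le2|Y|\qquad\text{whenever }|Y|\le N/200.\tag{5}$$
Indeed, for nonempty $Y$, making $|Y|$ additions would give a set of size at most $N/100$ and average degree above $k/20$, contrary to item 1.

**Definition 5.3 (Embeddings and copies).** An *embedding* of a piece $A$ in a graph $H$ is an injective homomorphism $A[U]\to H$, for some $U\subseteq V(A)$. Its *defect* is the set $V(A)\setminus U$. We write $\operatorname{def}(A,H)$ for the least size of a defect. An embedding is a *copy* if its defect has size at most $N/10$ and every node of $U$ has at most $k/10$ neighbors in the defect.

Note that $\operatorname{def}(A,H)$ depends only on $A$ and $[H]$. For $X\subseteq V(A)$, let $X^+$ be $X$ together with its neighbors in $A$.

**Lemma 5.4 (Repair).** *Let $L$ be typical and $m$ large. Let $\alpha$ and $\alpha'$ be copies of pieces $A$ and $B$ in a $k$-bounded graph $H$, with defects $X$ and $X'$. If their images intersect, then the images share at least $0.79N$ nodes, $A=B$, and*
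$$\operatorname{def}(A,H)\le3|X^+\cap X'|+3\zeta m.$$

*Proof.* Let $U,U'$ be the domains. At a node in both images, each copy uses at least $0.9k$ of the at most $k$ edges of $H$. So at least $0.8k$ edges are used by both.

Pull the common nodes and edges back by $\alpha$. This gives a subgraph $F\subseteq A$ of minimum degree at least $0.8k$, and $\beta=(\alpha')^{-1}\circ\alpha$ is an injective homomorphism from $F$ to $B$. By Lemma 5.2, $|V(F)|\ge0.79N$, and the set $M$ of nodes moved by $\beta$ has size at most $\zeta m$.

The set $Z=V(F)\setminus M$ is exactly where $\alpha$ and $\alpha'$ agree. It has at least $0.78N>m$ nodes and lies in both pieces. Hence $A=B$.

Next we bound the set $W=(U\cap U')\setminus Z$ where the copies disagree. Since $|W|\le0.22N$, the average degree of $A[W]$ is at most $0.23k$. Each node of $W$ has at least $0.8k$ neighbors in $W\cup Z$. So at least $k|W|/2$ edges join $W$ to $Z$.

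For $z\in Z$, let $\deg_S(z)$ count its neighbors in a set $S\subseteq V(A)$. Counting the neighbors of $\alpha(z)$ supplied by the two copies, we get
$$k\ \ge\ \deg_U(z)+\deg_{U'}(z)-\deg_{V(F)}(z)\ =\ k-\deg_{X\cap X'}(z)+\deg_W(z)-\deg_M(z).$$
Thus $\deg_W(z)\le\deg_{X\cap X'}(z)+\deg_M(z)$. Summing over $z$ gives
$$|W|\le2|X\cap X'|+2\zeta m.$$

Finally, discard the nodes of $M\cup W\cup(X^+\cap X')$. Map each remaining node by $\alpha$ if it lies in $U$, and by $\alpha'$ otherwise. This map is injective, because $M$ was discarded.

It preserves edges inside $U$ and edges inside $X$. If a remaining node $u\in U$ has a neighbor in $X$, then $u\notin X'\cup W$, so $\alpha(u)=\alpha'(u)$. Hence edges between $U$ and $X$ are preserved as well. We have an embedding whose defect has the claimed size. ∎

### 5.3 A Gap for the Defect

Set $\eta=1/(48(k+1))$. This is an absolute constant, and in particular it does not depend on the constant $b$ below.

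**Lemma 5.5 (Gap).** *For each $m$, let $\Phi$ map $m$-lifts of $C$ to $\mathcal U^k$. Suppose that $\Phi$ is invariant under fiber permutations, that one switch moves its value by at most $b$, and that its values have at most $bm$ nodes, where $b$ does not depend on $m$. Then, for the piece $A$ above any fixed clique and every $\theta>0$,*
$$\Pr\big[\theta m\le\operatorname{def}(A,\Phi(L))\le\eta m\big]\to0.$$

*Proof.* Choose $\epsilon>0$ with $(b+4)\epsilon<\min\{\eta,\theta/12\}$. Let $L'$ and $t$ be as in Section 5.1, and let $A'$ be the piece of $L'$ corresponding to $A$. Write $\delta=\operatorname{def}(A,\Phi(L))$. We make two independent random choices.

- Given $L$, choose uniformly an embedding $\alpha_0$ of $A$ in $\Phi(L)$ with defect of size $\delta$. Let $X$ be the closure of its defect, and let $\alpha$ be the restriction of $\alpha_0$ to the complement of $X$.
- Given $L'$, consider the copies of $A'$ in $\Phi(L')$ whose defects are closed and have size at most $4\eta m$. Choose uniformly a maximal family $\mathcal F$ of such copies with pairwise disjoint images. It has at most $b$ members.

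By the invariance of $\Phi$, the set $X^+$ is given by a selection rule. So is the defect of a uniform member of $\mathcal F$, taken to be empty if $\mathcal F$ is empty. Since $|\mathcal F|\le b$, Lemma 5.1 shows that w.h.p. the defect $X'$ of *every* member of $\mathcal F$ satisfies
$$|X^+\cap X'|\le4\eta|X^+|+o(m).\tag{6}$$
Assume that (6) holds, that $L$ and $L'$ are typical, and that $\delta\le\eta m$. We show that $\delta<\theta m$ for large $m$. By (5), $\alpha$ is a copy and $|X^+|\le2(k+1)\delta$.

Choose representatives $H,H'$ of $\Phi(L),\Phi(L')$ at node distance at most $bt$, and let $S$ attain (1) for them. We can *transfer* an embedding of $A$ in $H$ to an embedding of $A'$ in $H'$, or conversely. To do so, drop the nodes touched by a switch and the nodes mapped outside $S$. This drops at most $\ell=(b+4)t\le\eta m$ nodes.

Transfer $\alpha_0$ to $H'$ and close its defect. By (5), the result is a copy with closed defect of size at most $4\eta m$. By maximality, its image meets that of some $\alpha'\in\mathcal F$. Lemma 5.4, applied to $L'$, then shows that the images of $\alpha_0$ and $\alpha'$ share at least $0.79N$ nodes. Let $X'$ be the defect of $\alpha'$.

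Now transfer $\alpha'$ to $H$. Let $Y$ be the set of dropped nodes, and also drop the rest of its closure $\overline Y$ in $A$, which has size at most $2\ell$. Each remaining node has the same neighbors in $A$ as in $A'$. At most $k/20$ of them are in $X'$, and at most $k/20$ are in $\overline Y$. So we have a copy of $A$ in $H$ with defect $X'\cup\overline Y$.

Its image shares at least $0.79N-2\ell-\delta>0$ nodes with that of $\alpha$. By Lemma 5.4 and (6),
$$\delta\le3|X^+\cap X'|+6\ell+o(m)\le24(k+1)\eta\,\delta+6\ell+o(m)=\frac\delta2+6\ell+o(m).$$
Therefore $\delta\le12\ell+o(m)<\theta m$. ∎

### 5.4 From the Gap to the Lower Bound

*Proof of Theorem 1.5.* Let $R$ have Lipschitz constant $s$, and set $p=\Delta-2$. Since $R$ is only required to preserve 3-bounded graphs, we first encode the pieces as cubic graphs.

*Encoding.* Let $F$ be an induced subgraph of a lift of $C$, with node types inherited from $C$. Replace each node $v$ of type $i$ by a $k$-cycle on the nodes $(v,j)$, for $j\in\{0,\dots,k\}\setminus\{i\}$, taken in increasing order. Replace each edge $vw$, where $v$ has type $i$ and $w$ has type $j$, by an edge from $(v,j)$ to $(w,i)$.

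The resulting graph $\operatorname{Enc}(F)$ has maximum degree at most $p+2=\Delta$. Inserting a node in $F$ moves it by $k$ in node distance, and a switch moves it by at most 4.

*Decoding.* Given a $D'$-bounded graph $H$, delete all nodes of degree above 3. In what remains, call a $k$-cycle *isolated* if it shares no node with another $k$-cycle. Let $\operatorname{Dec}(H)$ have the isolated $k$-cycles as its nodes, with two of them adjacent when an edge joins them. This graph is $k$-bounded.

The first step is $D'$-Lipschitz, by the truncation bound in Section 4. The second step is Lipschitz with an absolute constant. Indeed, a node of a 3-bounded graph lies on at most $3^k$ cycles of length $k$. Its insertion therefore changes the status of boundedly many cycles, and changes no adjacency among the others.

The map $\operatorname{Dec}$ respects isomorphism. So $\operatorname{Dec}\circ R$ is a symmetric map into $\mathcal U^k$, with Lipschitz constant $\sigma=O(D's)$. It suffices to prove that $\sigma>\eta p/(2k)$. Suppose instead that
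$$\sigma k/p\le\eta/2.\tag{7}$$

*Following a chain.* Fix $\omega$ and its chain $C_0\subset\dots\subset C_J$ from Lemma 4.1. Let $L_j$ be the part of $L$ above $C_j$, and set
$$H_j=\operatorname{Dec}(R(\operatorname{Enc}(L_j))).$$
As a function of $L$, each $H_j$ satisfies the hypotheses of Lemma 5.5. For the size bound, compare with the graph that has no nodes:
$$|V(H_j)|\le\sigma k|V(L)|.\tag{8}$$

Let $A_1,\dots,A_\nu$ be the pieces above $\mathcal Q_\omega$. We prove by induction on $j$ that $\operatorname{def}(A_i,H_j)=o(m)$ w.h.p. for all $i$.

The graph $L_0$ is the disjoint union of these pieces, so $\operatorname{Enc}(L_0)$ is cubic and $R$ returns its class. The cycle encoding a node $v$ is isolated unless $v$ lies on a cycle of length at most $k$ in $L_0$. The expected number of such nodes is $O(1)$. This proves the case $j=0$.

Assume the claim for $j$. By (5), w.h.p. every $A_i$ has a copy in $H_j$ with defect of size $o(m)$. By Lemma 5.4, these copies have disjoint images. The distance from $H_j$ to $H_{j+1}$ is at most $\sigma km\nu/p$. Restricting the copies to a common induced subgraph, we get that w.h.p.
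$$\sum_{i=1}^\nu\operatorname{def}(A_i,H_{j+1})\le\sigma km\nu/p+o(m).$$

Each summand is at most $N$. By item 3 of Lemma 4.1 and the symmetry of $R$, the summands are identically distributed. So, by (7), each has mean at most $(\eta/2+o(1))m$.

A switch changes each summand by $O(1)$. Lemma 2.2 therefore shows that each is at most $\eta m$ w.h.p., and Lemma 5.5 improves this to $o(m)$. This completes the induction.

*Counting nodes.* The last graph, $H_J=\operatorname{Dec}(R(\operatorname{Enc}(L)))$, is the same for every $\omega$. Thus, w.h.p., it contains a copy of every piece. These copies are pairwise disjoint by Lemma 5.4. Since each node of $L$ belongs to $p$ pieces,
$$|V(H_J)|\ge0.9N|\mathcal Q|=0.9\,p\,|V(L)|.$$
On the other hand, (7) and (8) give $|V(H_J)|\le(\eta/2)\,p\,|V(L)|$. This contradiction proves that $s\ge c\Delta/D'$ for an absolute constant $c>0$.

The last assertion of the theorem follows by taking $D'=D$ and letting $\Delta\to\infty$. ∎
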